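# Efficiency Bounds for Envelope-based Partial Partial Least Squares with Interacting Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelope-based partial partial least squares (EPPLS) reduces the continuous predictors of a regression after conditioning on the categorical ones. Its efficiency gain was derived under a working model in which the categorical predictors act additively on the continuous ones. We determine how much of the gain any estimator can keep when interactions from a given linear space, of size beyond $n^{-1/4}$, are allowed. We assume normal errors, fixed numbers of responses and continuous predictors, $o(n)$ categorical predictors, a known envelope dimension and a coefficient matrix of maximal rank. The local asymptotic minimax covariance is the EPPLS covariance with one term multiplied by an explicit $\rho\in[0,1]$. At $\rho=0$ it is the covariance of least squares or of reduced-rank regression. For a fixed design, $\rho$ is the fraction of degrees of freedom left by the interactions. Under a spectral condition, the same lower bound holds for a random design whose distribution is known up to an arbitrarily small fixed selection effect. If the distribution is known exactly and the interactions shrink to zero, $\rho$ has a different formula under a regularity condition. For independent, nondegenerate binary predictors with about $\kappa n$ interactions of a fixed order, the two values are $(1-\kappa)_+$ and $1/(1+\kappa)$. When all their interactions are allowed, $\rho$ falls from one to zero as their entropy passes $\log n$.

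**KEYWORDS:** Ancillarity; categorical predictors; envelope model; local asymptotic minimaxity; partial least squares

## 1 | INTRODUCTION

Clinical studies often record many categorical variables on few patients. The COVID-19 cytokine data analyzed by Park, Su and Chung (2022)[1] have 11 categorical predictors and 64 patients, so there are far more possible patient profiles than patients. The categorical variables may also interact. For instance, the effect of hypertension on blood pressure need not be the same at every age.

For such data, Park et al.[1] proposed envelope-based partial partial least squares (EPPLS). It imposes the predictor envelope of Cook et al. (2013)[2] on the conditional distribution of the continuous predictors given the categorical ones. The envelope conditions place no restriction on the conditional mean of the continuous predictors. The asymptotic theory, however, uses a working model in which this mean is additive, and departures from it were examined only by simulation. The groupwise predictor envelope of Osumi et al. (2026)[3] allows group-specific parameters, with a fixed number of groups.

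This article finds the best efficiency attainable when the working model is relaxed. Three designs are considered: fixed, random with a nearly known distribution, and random with an exactly known distribution. The categorical predictors are ancillary, and their distribution plays no part in the EPPLS likelihood. Nevertheless, it can decide whether there is any gain. Take one response and about $\sqrt{2n}$ independent, balanced binary predictors with small pairwise interactions. Exact knowledge of their distribution preserves half of the information that their conditional covariance matrix of continuous predictors supplies. If one percent of the population may have been selected out, no estimator improves on ordinary least squares (OLS) in the local minimax sense.

The underlying difficulty is that of Neyman and Scott (1948)[4]. Robins and Ritov (1997)[5] and Angrist and Hahn (2004)[6] showed that an ancillary distribution can matter in high-dimensional or many-cell problems. The closest results concern conditional variances. Robins et al. (2008)[7] developed U-statistic estimators that use the covariate distribution, and Zeng et al. (2024)[8] obtained rates for such estimators with many discrete categories. Dicker (2014)[9] found the variance factor $1+\kappa$ for a moment estimator under a Gaussian design with known covariance. Verzelen and Gassiat (2018)[10] proved that, with unknown covariance, explained variation cannot be estimated consistently when the dimension is polynomially larger than $n$. These works give rates, or variances of particular estimators. We obtain lower bounds with exact constants over all estimators, for general interaction spaces, and show that they are attained.

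Section 2 reviews EPPLS. Section 3 gives the model, the estimator and the bounds, and treats order determination. Section 4 evaluates the bounds, and Section 5 is a discussion. All proofs are in the Supporting Information.

## 2 | REVIEW OF THE EPPLS MODEL

Let $Y\in\mathbb R^r$ be the response, $X_1\in\mathbb R^{p}$ the continuous predictors, and $X_2\in\mathbb R^{p_2}$ the coded categorical predictors. EPPLS assumes
$$Y=\alpha+\beta^TX_1+\beta_2^TX_2+\epsilon,\qquad X_1=\mu+\gamma^TX_2+e,\tag{1}$$
with $\operatorname{cov}(\epsilon)=\Sigma_\epsilon$ and $\operatorname{cov}(e)=\Sigma$. The second equation is the working model.

The envelope is the smallest reducing subspace of $\Sigma$ that contains $\operatorname{span}(\beta)$. It is the column space of the Krylov matrix $(\beta,\Sigma\beta,\ldots,\Sigma^{p-1}\beta)$. Let $d$ be its dimension, and let $\Gamma$ and $\Gamma_0$ be orthonormal bases of it and its complement. Then
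$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{2}$$

Put $D=\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I$, which is positive semi-definite. For $\rho\ge0$ define
$$V(\rho)=\Sigma_\epsilon\otimes\Gamma\Omega^{-1}\Gamma^T+(\eta^T\otimes\Gamma_0)\{\eta\Sigma_\epsilon^{-1}\eta^T\otimes\Omega_0+\rho D\}^\dagger(\eta\otimes\Gamma_0^T),\tag{3}$$
where $\dagger$ denotes the Moore–Penrose inverse. By Proposition 2 of Park et al.[1], the EPPLS estimator of $\operatorname{vec}(\beta)$ has asymptotic covariance $V(1)$ under (1) with normal errors.

Suppose $\operatorname{rank}(\beta)=\min(d,r)$, which is automatic when $r=1$. If $d\ge r$, then $V(0)$ is the OLS covariance $\Sigma_\epsilon\otimes\Sigma^{-1}$. If $d<r$, it is the covariance of rank-$d$ reduced-rank regression. Thus $\rho D$ carries the entire benefit of the covariance structure in (2).

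## 3 | EPPLS WITHOUT THE WORKING MODEL

### 3.1 | Formulation

Let $X_2$ take values in a finite set $\mathcal X_n$. Let $\mathcal F_n$ be a given linear space of functions on $\mathcal X_n$ that contains the affine functions. We keep the regression for $Y$ and the structure (2), and replace the working model by
$$X_1=\mu+\gamma^TX_2+m(X_2)+e,\qquad m\in\mathcal F_n^{\,p}.\tag{4}$$
The errors are centered normal with positive definite covariances, and $\epsilon$, $e$ and $X_2$ are independent. The conditional envelope assumptions of Park et al.[1] hold exactly for every $m$. Throughout, $p$ and $r$ are fixed and $p_2=o(n)$. The $n$ independent observations follow one of three designs.

- **(D1)** The values $X_{2i}$ are fixed.
- **(D2)** They are drawn from an unknown $\pi'\le(1+\zeta)\pi_n$, where $\pi_n$ is known and $\zeta>0$ is fixed.
- **(D3)** They are drawn from a known $\pi_n$.

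We take $\pi_n$ to have full support. Design (D2) describes a known population from which a fraction of at most $\zeta/(1+\zeta)$ is lost through selection on $X_2$. Norms $\|\cdot\|_q$ of functions refer to the empirical distribution under (D1), and to $\pi_n$ otherwise.

Let $\Theta$ be the closed set of pairs $\theta=(\beta,\Sigma)$, with $\Sigma$ symmetric, for which some $d$-dimensional subspace contains $\operatorname{span}(\beta)$ and reduces $\Sigma$. Fix $\Sigma_{\epsilon,0}\succ0$ and a point $\theta_0\in\Theta$ at which $\Sigma\succ0$, the envelope has dimension exactly $d$, $1\le d<p$, and $\operatorname{rank}(\beta)=\min(d,r)$. Fix a bounded sequence $\tau_n$ with
$$n^{1/4}\tau_n\to\infty.$$
The class $\mathcal P_n$ consists of the distributions allowed by the design for which $\theta\in\Theta$, $(\theta,\Sigma_\epsilon)$ is within $n^{-1/4}$ of $(\theta_0,\Sigma_{\epsilon,0})$, and $\|m\|_4\le\tau_n$. The parameters $\alpha,\beta_2,\mu,\gamma$ are unrestricted.

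Let $\ell:\mathbb R^{pr}\to[0,1]$ be continuous with convex, symmetric sublevel sets. Define
$$R_n=\inf_{\hat\beta}\sup_{\mathcal P_n}E\,\ell\{\sqrt n\operatorname{vec}(\hat\beta-\beta)\},\qquad \mathcal R(\rho)=E\,\ell[N\{0,V(\rho)\}],$$
with $V$ evaluated at $(\theta_0,\Sigma_{\epsilon,0})$. The function $\mathcal R$ is continuous and nonincreasing.

Two quantities govern $R_n$. Let $P$ be the orthogonal projection onto $\{(f(X_{2i}))_{i\le n}:f\in\mathcal F_n\}$. The first quantity is the number of residual degrees of freedom,
$$\nu_n=n-\operatorname{rank}(P).$$
For the second, let $\Pi$ be the orthogonal projection onto $\mathcal F_n$ in $L^2(\pi_n)$, with kernel $\Pi(x,y)$. For $X\sim\pi_n$, put
$$(Ga)(x)=\frac{E\{\Pi(x,X)^2a(X)\}}{n-1},\qquad \rho_n^*=\langle1,(I+G)^{-1}1\rangle.\tag{5}$$
The operator $G$ is positive semi-definite by the Schur product theorem.

Call $k$ an *$\mathcal F_n$-kernel* if $k(x,y)=\sum_jf_j(x)f_j(y)$ with $f_j\in\mathcal F_n$. Its Gram matrix is $K=\{k(X_{2i},X_{2j})\}_{i,j\le n}$. Let $N_\delta(K)$ count the eigenvalues of $K$ in $[0,\delta)$. Each random design needs one condition, in which expectations are under $\pi_n$ and $C$ does not depend on $n$.

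- **(C2)** There are $\mathcal F_n$-kernels with $k(x,x)\le1$ such that $\lim_{\delta\downarrow0}\limsup_n n^{-1}E\{N_\delta(K)-\nu_n\}=0$.
- **(C3)** There are functions $a=a_n:\mathcal X_n\to[0,1]$ with $\|a+Ga-1\|_2\to0$, $Ga\le C$, and $\|\Pi(af)\|_4\le C\|f\|_4$ for $f\in\mathcal F_n$. Also, $\|f\|_4\le C\|f\|_2$ for affine $f$.

Section 4 verifies these conditions for the usual interaction spaces.

### 3.2 | Estimation

Let $\mathbb X_1$ be the $n\times p$ matrix of continuous predictors. We first estimate $\Sigma$ by a quadratic form $S$. Under (D1) and (D2), take
$$A=I-P,\qquad S=\mathbb X_1^TA\mathbb X_1/\operatorname{tr}A.$$

Under (D3), regress $X_1$ on $(1,X_2)$ using the first $n_0=\lceil\{n(p_2+1)\}^{1/2}\rceil$ observations. Let $\mathbb U$ contain the residuals of the other $n_1=n-n_0$ observations from this fit. With $a$ from (C3), define
$$k_a(x,y)=\frac{E\{\Pi(x,X)a(X)\Pi(X,y)\}}{n-1}.$$
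On these $n_1$ observations, take
$$A_{ii}=a(X_{2i}),\qquad A_{ij}=-\frac{n-1}{n_1-1}k_a(X_{2i},X_{2j})\quad(i\ne j),\qquad S=\frac{\mathbb U^TA\mathbb U}{\operatorname{tr}A}.\tag{6}$$
This is a weighted second-order U-statistic of the kind used by Robins et al.[7] It removes the interactions on average over designs, whereas $I-P$ removes them for the observed design.

Let $\tilde\beta$ and $\tilde\Sigma_\epsilon$ be the OLS estimators. Let $S_{1|2}=\mathbb X_1^TQ\mathbb X_1/n$, where $Q$ projects out the intercept and $X_2$. The proposed estimator $(\hat\beta,\hat\Sigma)$ minimizes over $\Theta$ the criterion
$$\operatorname{tr}\{\tilde\Sigma_\epsilon^{-1}(\tilde\beta-\beta)^TS_{1|2}(\tilde\beta-\beta)\}+\frac{\operatorname{tr}A}{2n}\operatorname{tr}[\{S^{-1}(S-\Sigma)\}^2].\tag{7}$$
This is a minimum discrepancy estimator in the sense of Shapiro (1986)[11]. If $S$ is undefined or not positive definite, we set $\hat\beta=\tilde\beta$. To attain $\mathcal R(0)$, we instead minimize the first term alone over $\operatorname{rank}(\beta)\le d$.

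### 3.3 | Theoretical Properties

The assumptions of Section 3.1 are in force. The first result needs no condition on the interaction space.

**Proposition 1.** *Under (D1), if $\nu_n/n\to\rho$, then $R_n\to\mathcal R(\rho)$.*

For a random design, the interactions cannot be chosen after the design is seen, so one may hope to do better. The next result shows that an arbitrarily small uncertainty about the design distribution rules this out.

**Proposition 2.** *Under (D2), suppose that (C2) holds and $E_{\pi_n}\nu_n/n\to\rho$. Then, for every $\zeta>0$,*
$$\mathcal R(\rho)\le\liminf_nR_n\le\limsup_nR_n\le\mathcal R\{(\rho-\zeta)_+\}.$$

The lower bound does not depend on $\zeta$, and the two bounds meet as $\zeta\downarrow0$. Their common limit can differ from the risk at $\zeta=0$, which is given next.

**Proposition 3.** *Under (D3), suppose that (C3) holds and $\rho_n^*\to\rho^*$. Then $\liminf_nR_n\ge\mathcal R(\rho^*)$. If also $\tau_n\to0$, then $R_n\to\mathcal R(\rho^*)$.*

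The estimators of Section 3.2 attain the upper bounds in all three propositions.

To see the size of the effect, take $p=2$ and $d=r=1$, and write $\Omega=\omega$, $\Omega_0=\omega_0$ and $\Sigma_\epsilon=\sigma^2$. Then
$$\Gamma_0^TV(\rho)\Gamma_0=\frac{\sigma^2/\omega_0}{1+\rho g},\qquad g=\frac{\sigma^2(\omega-\omega_0)^2}{\eta^2\omega\omega_0^2}.$$
The working model promises efficiency $1+g$ relative to OLS in this direction, and $g$ can be arbitrarily large. The efficiency that can be guaranteed is $1+\rho g$.

### 3.4 | Order determination

Park et al.[1] proved that BIC selects $d$ consistently under the working model. When all interactions are allowed, consistent selection has its own threshold. Call a selector $\hat d$ *robustly consistent* if, for every fixed $(\beta,\Sigma,\Sigma_\epsilon)$, it equals the envelope dimension with probability tending to one, uniformly over $\|m\|_4\le\tau$.

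**Proposition 4.** *Let $p\ge2$, fix $\tau>0$, let $\mathcal F_n$ contain all functions on $\mathcal X_n$, and assume (D3). A robustly consistent selector exists if and only if*
$$n^2\sum_x\pi_n(x)^2\to\infty.$$
*In that case there is one that does not use $\pi_n$.*

## 4 | BOUNDS FOR COMMON INTERACTION SPACES

Call $X_2$ *independent binary* if its coordinates are independent Bernoulli variables with success probabilities in $[c,1-c]$, for a fixed $c>0$.

**Proposition 5.** *Let $X_2$ be independent binary under $\pi_n$. Let $\mathcal F_n$ consist of the polynomials of degree at most $s$, where $s\ge2$ is fixed and $\binom{p_2}{s}/n\to\kappa\in(0,\infty)$. Then (C2) and (C3) hold, and*
$$E\nu_n/n\to(1-\kappa)_+,\qquad \rho_n^*\to\frac1{1+\kappa}.$$

The example in the Introduction is the case $s=2$, $\kappa=1$.

**Proposition 6.** *Let $\mathcal F_n$ contain all functions on $\mathcal X_n$.*

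*(a) Condition (C2) holds, and (C3) holds whenever its requirement on affine functions does. With $B_x\sim\operatorname{Bin}\{n-1,\pi_n(x)\}$,*
$$\frac{E\nu_n}{n}=\sum_x\pi_n(x)E\frac{B_x}{1+B_x},\qquad \rho_n^*=\sum_x\pi_n(x)\frac{EB_x}{1+EB_x},\tag{8}$$
*and $\rho_n^*/2\le E\nu_n/n\le\rho_n^*$.*

*(b) Let $X_2$ be independent binary, so that (C3) holds. Let $\mathrm{Ent}_n$ and $v_n$ be the mean and variance of $-\log\pi_n(X_2)$. Suppose*
$$\frac{\log n-\mathrm{Ent}_n}{1+\sqrt{v_n}}\to z\in[-\infty,\infty],$$
*and that $v_n\to\infty$ if $z$ is finite. Then both quantities in (8) tend to $\Phi(z)$, where $\Phi$ is the standard normal distribution function.*

For balanced independent binary predictors with $n2^{-p_2}\to\lambda\in(0,\infty)$, the limits in (8) are $1-(1-e^{-\lambda})/\lambda$ and $\lambda/(1+\lambda)$. The gain from the covariance structure therefore disappears once $p_2-\log_2n\to\infty$. By Proposition 4, the envelope dimension can be selected consistently as long as $2\log_2n-p_2\to\infty$. Between these thresholds the envelope can be detected, but it gives no first-order minimax gain beyond that of the rank constraint.

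## 5 | DISCUSSION

The results do not contradict the theory of Park et al.[1], which assumes the working model. They separate the gain due to the envelope conditions from the gain due to additivity. The ratio $\nu_n/n$ can be computed from the categorical predictors alone, so the attainable part can be assessed before any response is measured.

We have assumed normal errors, a common conditional covariance, and fixed $p$ and $r$. The efficiency bounds take $d$ as known. We have not determined the exact risk when $\tau_n$ is of order $n^{-1/4}$, or under (D3) when $\tau_n$ does not tend to zero. All comparisons are asymptotic.

## SUPPORTING INFORMATION

Unsubscripted parameters in norms and limits are evaluated at $(\theta_0,\Sigma_{\epsilon,0})$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The matrices $\mathbb M$ and $\mathbb E$ have rows $m(X_{2i})^T$ and $e_i^T$. The *design* is $(X_{21},\ldots,X_{2n})$.

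We repeatedly use the following fact. Let $\xi$ be standard normal and let $E_n$ be symmetric, with $\|E_n\|\to0$ and $\operatorname{tr}E_n^2\to v$. Then
$$\xi^TE_n\xi-\operatorname{tr}E_n\xrightarrow{d}N(0,2v),\tag{9}$$
by diagonalization and Lyapunov's theorem. If $E_n$ depends on the design and the conditions hold in probability, we apply (9) conditionally along almost surely convergent subsequences.

### A | Geometry

For $b\in\mathbb R^{p\times r}$ and symmetric $H$, put
$$\|(b,H)\|_\rho^2=\operatorname{tr}(\Sigma_\epsilon^{-1}b^T\Sigma b)+\frac\rho2\operatorname{tr}\{(\Sigma^{-1}H)^2\}.$$
The next lemma is the usual envelope information calculation[2], with a weight $\rho$.

**Lemma 1.** *Near $\theta_0$, $\Theta$ is a smooth embedded manifold. Let $\mathcal T$ be its tangent space at $\theta_0$. For $\rho>0$, the component $\operatorname{vec}(b)$ of a standard normal vector in $(\mathcal T,\|\cdot\|_\rho)$ has covariance $V(\rho)$. Moreover, $V(\rho)\uparrow V(0)$ as $\rho\downarrow0$.*

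*Proof.* Vary $\eta,\Omega,\Omega_0$ in (2), and rotate both bases by $\exp(\Gamma_0U\Gamma^T-\Gamma U^T\Gamma_0^T)$. With $W=U\Omega-\Omega_0U$, the derivative of this parametrization is
$$b=\Gamma\dot\eta+\Gamma_0U\eta,\qquad H=\Gamma\dot\Omega\Gamma^T+\Gamma_0\dot\Omega_0\Gamma_0^T+\Gamma_0W\Gamma^T+\Gamma W^T\Gamma_0^T.$$
If $(b,H)=0$, the dotted quantities vanish, $U\eta=0$, and $U\Omega=\Omega_0U$. Hence $U\Omega^j\eta=0$ for all $j$, and minimality of the envelope gives $U=0$. So the parametrization is an immersion.

At nearby points of $\Theta$, the Krylov matrix has rank exactly $d$. The reducing subspace is its column space, which is therefore unique and continuous in $\theta$. Thus the parametrization is a chart.

The squared norm is the sum of $\operatorname{tr}(\Sigma_\epsilon^{-1}\dot\eta^T\Omega\dot\eta)$, terms in $\dot\Omega$ and $\dot\Omega_0$ alone, and
$$\operatorname{tr}(\Sigma_\epsilon^{-1}\eta^TU^T\Omega_0U\eta)+\rho\operatorname{tr}(\Omega_0^{-1}W\Omega^{-1}W^T)=\operatorname{vec}(U)^T(F+\rho D)\operatorname{vec}(U),$$
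where $F=\eta\Sigma_\epsilon^{-1}\eta^T\otimes\Omega_0$. Inverting these blocks gives (3).

Finally, for $y$ in the range of $F$, which is the range of $\eta\otimes I$,
$$y^T(F+\rho D)^{-1}y=\sup_u\{2y^Tu-u^T(F+\rho D)u\}\uparrow y^TF^\dagger y.\qquad\square$$

### B | Two general risk bounds

For $h=(b,H)\in\mathcal T$, choose $\theta_{n,h}=\theta_0+n^{-1/2}h+O(n^{-1})$ in $\Theta$, with $\theta_{n,0}=\theta_0$. In the lower bounds we use this value of $\theta$, set $\alpha,\beta_2,\mu,\gamma$ to zero, and set $\Sigma_\epsilon=\Sigma_{\epsilon,0}$. Put $M_n=\min(\log n,n^{1/4}\tau_n)$, so that
$$M_n\to\infty,\qquad M_n^2/n=o(\tau_n^4).\tag{10}$$

**Lemma 2.** *Let $\rho'>0$ and $\delta\ge0$. Suppose that, for each $h\in\mathcal T$ and all large $n$, there is a prior on $m$ and the design distribution with the following properties.*

*(i) The marginal law of the design does not depend on $h$.*

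*(ii) Given the design,*
$$\operatorname{vec}(\mathbb M)\sim N\{0,\ n^{-1/2}(M_nI\otimes B-H\otimes L)\},$$
*where the symmetric matrices $B$ and $L$ depend only on the design.*

*(iii) $\|B\|+\|L\|=O_P(n^{1/3})$, and $\|I-L\|_F^2\le\rho'n$ with probability tending to one.*

*(iv) The prior probability of leaving $\mathcal P_n$ has limit superior at most $\delta$.*

*Then $\liminf_nR_n\ge\mathcal R(\rho')-\delta$.*

*Proof.* Give the statistician $\lfloor\rho'n-\|I-L\|_F^2\rfloor_+$ additional independent $N(0,\Sigma_{n,h})$ vectors. This cannot increase the minimax risk. Append them to $\mathbb X_1$ and pad $B$ and $L$ with zeros. Now $\|I-L\|_F^2/n\to\rho'$ in probability.

Given the design, the vectorized predictor matrix is centered normal with covariance
$$C_h=\Sigma_{n,h}\otimes I+n^{-1/2}(M_nI\otimes B-H\otimes L).$$
We have $\|C_0-\Sigma\otimes I\|=o_P(1)$. Also, $C_h-C_0=n^{-1/2}H\otimes(I-L)$ up to a matrix of Frobenius norm $O(n^{-1/2})$. Hence $E_h=C_0^{-1/2}(C_h-C_0)C_0^{-1/2}$ satisfies, in probability,
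$$\|E_h\|\to0,\qquad \operatorname{tr}(E_hE_{h'})\to\rho'\operatorname{tr}(\Sigma^{-1}H\Sigma^{-1}H').$$
Under $h=0$, the log likelihood ratio of the predictors is therefore
$$\tfrac12(\xi^TE_h\xi-\operatorname{tr}E_h)-\tfrac14\operatorname{tr}E_h^2+o_P(1),$$
with $\xi$ conditionally standard normal.

Given the predictors, the responses do not depend on $m$. For the original observations, $n^{-1}\sum_iX_{1i}X_{1i}^T\to\Sigma$ in probability. The responses thus contribute
$$n^{-1/2}\sum_i\epsilon_i^T\Sigma_\epsilon^{-1}b^TX_{1i}-\tfrac12\operatorname{tr}(\Sigma_\epsilon^{-1}b^T\Sigma b)+o_P(1).$$
The first term is conditionally normal with asymptotically constant variance, so it is asymptotically independent of the predictor term.

By (9) and the Cramér–Wold device, the mixture experiments are locally asymptotically normal on $(\mathcal T,\|\cdot\|_{\rho'})$. For such experiments, the local asymptotic minimax theorem[12, Theorem 3.11.5] states that every estimator sequence satisfies
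$$\sup_{\mathcal H\subset\mathcal T\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}E_h\ell\{\sqrt n\operatorname{vec}(\hat\beta-\beta_{n,h})\}\ge E\ell\{\operatorname{vec}(b)\},$$
where $(b,H)$ is standard normal in that space. By Lemma 1, the right side is $\mathcal R(\rho')$. Since $\ell\le1$, each mixture risk exceeds the maximum risk over $\mathcal P_n$ by at most $\delta+o(1)$. $\square$

**Lemma 3.** *Consider any sequence of distributions from $\mathcal P_n$. Suppose that $A$ is symmetric and depends only on the design, that $S$ depends only on the predictors, and that, in probability,*
$$\frac{\operatorname{tr}A}{n}\to\rho>0,\qquad \frac{\|A\|_F^2}{n}\to\rho,\qquad \frac{\|A\|}{\sqrt n}\to0,\qquad \sqrt n\Big(S-\frac{\mathbb E^TA\mathbb E}{\operatorname{tr}A}\Big)\to0.$$
*Then the risk of (7) has limit superior at most $\mathcal R(\rho)$. Without any assumption on $A$ or $S$, the risk of the rank-constrained estimator has limit superior at most $\mathcal R(0)$.*

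*Proof.* Let $\theta_n=(\beta_n,\Sigma_n)$ be the true value and put $\tilde\theta=(\tilde\beta,S)$. Since $p_2=o(n)$, $\tilde\Sigma_\epsilon$ is consistent and
$$S_{1|2}=\Sigma+\Psi_n+o_P(1),\qquad \Psi_n=\mathbb M^TQ\mathbb M/n\succeq0.$$
The matrix $\Psi_n$ depends only on the design and is tight. Pass to a subsequence on which it converges in distribution to some $\Psi$.

Apply (9) given the design. It shows that $\sqrt n(S-\Sigma_n)$ converges jointly with $\Psi_n$ to a centered normal matrix $W$, independent of $\Psi$, with
$$\operatorname{var}\{\operatorname{tr}(UW)\}=2\rho^{-1}\operatorname{tr}\{(U\Sigma)^2\}$$
for symmetric $U$. Given all predictors, $\sqrt n\operatorname{vec}(\tilde\beta-\beta_n)$ is exactly $N(0,\Sigma_{\epsilon,n}\otimes S_{1|2}^{-1})$. Thus, given $\Psi$, the limit of $\sqrt n(\tilde\theta-\theta_n)$ is standard normal for the limit of the norm in (7). That norm is $\|\cdot\|_\rho$ with $\Sigma+\Psi$ replacing $\Sigma$ in its first term.

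Comparing the criterion at $\hat\theta$ and at $\theta_n$ gives $\hat\theta-\theta_n=O_P(n^{-1/2})$. By Lemma 1, this difference is within $o_P(n^{-1/2})$ of $\mathcal T$. The residual $\tilde\theta-\hat\theta$ is orthogonal, for the criterion, to the tangent space at $\hat\theta$, and this space converges to $\mathcal T$. Hence the limit of $\sqrt n(\hat\theta-\theta_n)$ is the orthogonal projection onto $\mathcal T$ of the preceding normal limit.

Given $\Psi$, this projection is standard normal on $\mathcal T$ for a norm at least as large as $\|\cdot\|_\rho$. Its $b$-component therefore has covariance at most $V(\rho)$. Anderson's inequality gives the first claim.

For the second claim, repeat the argument with $\tilde\beta$ alone. Since $\operatorname{rank}(\beta)=\min(d,r)$, the matrices of rank at most $d$ form a manifold near $\beta$, with tangent space $\{\Gamma\dot\eta+\Gamma_0U\eta\}$. The calculation in Lemma 1 with $\rho=0$ gives $V(0)$. $\square$

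### C | Proof of Proposition 1

For the upper bound, $A=I-P$ annihilates the conditional mean of $\mathbb X_1$, and $\operatorname{tr}A=\|A\|_F^2=\nu_n$. Lemma 3 applies.

For the lower bound, let $f$ have $p$ independent Gaussian coordinates in $\mathcal F_n$, each with vector of design values distributed as $N(0,P)$. Set
$$m=n^{-1/4}(M_nI-H)^{1/2}f.\tag{11}$$
Since $P_{ii}\le1$, we have $E\|m\|_4^4=O(M_n^2/n)$. By (10) and Markov's inequality, $\|m\|_4\le\tau_n$ with probability tending to one. Apply Lemma 2 with $B=L=P$, $\delta=0$ and any $\rho'>\rho$. Then let $\rho'\downarrow\rho$. $\square$

### D | Proof of Proposition 2

*Upper bound.* The total variation distance between $\pi'$ and $\pi_n$ is at most $\zeta$. Replacing one observation changes $\nu_n$ by at most one. A coupling therefore gives $|E_{\pi'}\nu_n-E_{\pi_n}\nu_n|\le\zeta n$, and the Efron–Stein inequality[13] gives $\operatorname{var}(\nu_n)=O(n)$. Every sequence in $\mathcal P_n$ thus has a subsequence along which $\nu_n/n$ converges in probability to a constant at least $\rho-\zeta$. Apply Lemma 3 with $A=I-P$ if $\rho>\zeta$, and its last assertion otherwise.

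*Lower bound.* We perturb the design distribution together with the regression function, as Robins et al. (2009)[14] did for rates. The perturbation is chosen so that the interactions remain exactly Gaussian given the design. Their conditional covariances can then be combined to imitate $P$.

Fix $\delta\in(0,1)$. Choose $t>0$ with $pt\le\min\{\delta^2,\delta\log(1+\zeta)\}$, and put $t_j=t/j^2$. Since the harmonic series diverges, there is a finite $J$ with
$$\sum_{j\le J}t_j\le2t,\qquad w:=\sum_{j\le J}\sqrt{t_j}\ge1/\delta.$$

*Step 1: the prior on the design distribution.* Let $k$ be the kernel in (C2). Under a base measure $\mathbb G$, let $f=(f_1,\ldots,f_J)$ consist of $\mathbb R^p$-valued functions whose $Jp$ coordinates are independent centered Gaussian processes with covariance $k$. Each coordinate lies in $\mathcal F_n$. Define
$$u_f(x)=\tfrac12\sum_jt_j|f_j(x)|^2,\qquad Z_f=\sum_x\pi_n(x)e^{-u_f(x)},\qquad \pi_f=\pi_ne^{-u_f}/Z_f.$$
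Draw $f$ from the probability measure proportional to $Z_f^n\,d\mathbb G(f)$, and then draw the design from $\pi_f^{\otimes n}$. The normalizing constants cancel, so the joint law is proportional to
$$d\mathbb G(f)\prod_{i\le n}\pi_n(x_i)e^{-u_f(x_i)}.\tag{12}$$
Given the design, the coordinates of $f$ are therefore independent centered Gaussian processes with covariance at most $k$. At the design points, each coordinate of $f_j$ has covariance
$$K_j=K(I+t_jK)^{-1}.$$

In particular, $Eu_f(x)\le pt$ for every $x$. Jensen's inequality gives $Z_f\ge\exp\{-\sum_x\pi_n(x)u_f(x)\}$. By Markov's inequality, the constraint $\pi_f\le(1+\zeta)\pi_n$ fails with probability at most $pt/\log(1+\zeta)\le\delta$.

*Step 2: the spectrum under the prior.* Integrating (12) over $f$ shows that the density of the design relative to $\pi_n^{\otimes n}$ is proportional to $\prod_j\det(I+t_jK)^{-p/2}$. Since $\operatorname{tr}K\le n$, this product lies in $[e^{-ptn},1]$. The normalized density is thus at most $e^{\delta^2n}$.

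By Cauchy interlacing, replacing one observation changes $N_\delta(K)$ by at most one. The bounded differences inequality[13] shows that the event
$$N_\delta(K)>E_{\pi_n}N_\delta(K)+\delta n\tag{13}$$
has probability at most $e^{-2\delta^2n}$ under $\pi_n^{\otimes n}$. Under the prior, its probability is at most $e^{-\delta^2n}$.

*Step 3: a rational approximation.* We use a sine fraction of the classical Chebyshev–Markov type. For $\lambda>0$, put
$$\varphi(\lambda)=2\sum_{j\le J}\arctan\sqrt{t_j\lambda},\qquad \psi(\lambda)=\frac{\sin\varphi(\lambda)}{2w\sqrt\lambda}.$$
Then $\psi(0)=1$ by continuity, and $|\psi(\lambda)|\le\min\{1,(2w\sqrt\lambda)^{-1}\}$. Moreover,
$$e^{i\varphi(\lambda)}=\frac{\prod_j(1+i\sqrt{t_j\lambda})^2}{\prod_j(1+t_j\lambda)}.$$
The imaginary part of the numerator is an odd polynomial in $\sqrt\lambda$ of degree at most $2J-1$. So $\psi$ is a polynomial in $\lambda$ of degree less than $J$, divided by $\prod_j(1+t_j\lambda)$.

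Since the $t_j$ are distinct, $\psi(\lambda)=\sum_jb_j/(1+t_j\lambda)$ with $\sum_jb_j=1$. Putting $c_j=b_jt_j$, we obtain
$$1-\psi(\lambda)=\sum_j\frac{c_j\lambda}{1+t_j\lambda}.\tag{14}$$

*Step 4: the interactions.* Set
$$m=n^{-1/4}\sum_{j\le J}(M_nI-c_jH)^{1/2}f_j.$$
The constants $J,t_j,c_j$ do not depend on $n$, so this is defined for large $n$. The law (12) does not depend on $h$. Conditions (i) and (ii) of Lemma 2 therefore hold with $B=\sum_jK_j$ and $L=\sum_jc_jK_j$. Both matrices have bounded spectral norm, because $\|K_j\|\le1/t_j$.

By (14), $I-L=\psi(K)$. Outside the event (13),
$$\|I-L\|_F^2\le N_\delta(K)+\frac{n}{4w^2\delta}\le E_{\pi_n}N_\delta(K)+2\delta n.$$
Step 1 also gives $E\|m\|_4^4=O(M_n^2/n)$, so condition (iv) holds by (10). Lemma 2 yields
$$\liminf_nR_n\ge\mathcal R\Big\{\limsup_n n^{-1}E_{\pi_n}N_\delta(K)+3\delta\Big\}-\delta.$$
Let $\delta\downarrow0$ and use (C2). $\square$

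### E | Proof of Proposition 3

*Preliminary estimates.* Write $k=k_a$, and let $X,X'$ be independent draws from $\pi_n$. Since $a\ge0$, $k$ is an $\mathcal F_n$-kernel. Its integral operator is $Tf=\Pi(a\Pi f)/(n-1)$, so $0\preceq T\preceq I/(n-1)$. Also, $k(x,x)=Ga(x)\le C$. Since $T^2\preceq T/(n-1)$,
$$|k|\le C,\qquad Ek(x,X)^2\le\frac C{n-1},\qquad (n-1)Ek(X,X')^2=\langle a,Ga\rangle.\tag{15}$$
By (C3) and $\|(I+G)^{-1}\|\le1$,
$$Ea\to\rho^*,\qquad Ea^2+\langle a,Ga\rangle\to\rho^*.\tag{16}$$

For any function $u=u(X,X')$, the Hoeffding decomposition gives
$$\operatorname{var}\sum_{i\ne j}u(X_{2i},X_{2j})\le C\big[n^3E\{E(u\mid X)^2+E(u\mid X')^2\}+n^2Eu^2\big].\tag{17}$$
For $u=k^2$, (15) makes this $O(n)$. Hence
$$n^{-1}\sum_{i\ne j}K_{ij}^2=\langle a,Ga\rangle+o_P(1).\tag{18}$$
Separating equal and distinct indices gives
$$E\operatorname{tr}K^3\le Cn+Cn^2Ek(X,X')^2+n^3\operatorname{tr}T^3=O(n),$$
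because $\operatorname{tr}T\le C$. As $K\succeq0$, it follows that $\|K\|=O_P(n^{1/3})$.

*Lower bound.* Use (11), where the coordinates of $f$ are independent Gaussian processes with covariance $k$, independent of the design. Again $E\|m\|_4^4=O(M_n^2/n)$. By (C3), (16) and (18),
$$n^{-1}\|I-K\|_F^2=E(1-Ga)^2+\langle a,Ga\rangle+o_P(1)\to\rho^*.$$
Apply Lemma 2 with $B=L=K$ and $\delta=0$, and let $\rho'\downarrow\rho^*$.

*Upper bound.* By the last assertion of Lemma 3, we may assume $\rho^*>0$. Let $\mathbb Z$ contain the values, at the first $n_0$ observations, of an $L^2(\pi_n)$-orthonormal basis of the affine functions.

We use a result of Oliveira (2016)[15]. For independent copies of an isotropic vector whose one-dimensional marginals have uniformly bounded fourth moments, the smallest eigenvalue of the sample second moment matrix is at least $1-o_P(1)$ when the dimension is of smaller order than the sample size. Thus $\mathbb Z^T\mathbb Z\succeq n_0I/2$ with probability tending to one.

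On this event, the squared $L^2$ distance between the fitted affine function and $\mu+\gamma^Tx$ is at most $2/n_0$ times the squared norm of the projection of the first $n_0$ rows of $\mathbb M+\mathbb E$ onto the columns of $\mathbb Z$. This is $O_P\{\tau_n^2+(p_2+1)/n_0\}=o_P(1)$. By (C3), the $L^4$ distance is also $o_P(1)$. Consequently, on the remaining observations, $\mathbb U=\tilde{\mathbb M}+\mathbb E$. Here $\tilde{\mathbb M}$ contains the values of a function $\tilde m\in\mathcal F_n^{\,p}$ that is independent of these observations and satisfies $\|\tilde m\|_4=o_P(1)$.

For fixed $f,g\in\mathcal F_n$, let $\mathbf f,\mathbf g$ be their vectors of values at these observations. Since $(n-1)\langle f,Tg\rangle=E(afg)$, definition (6) gives $E(\mathbf f^TA\mathbf g)=0$.

Apply (17) to $u(x,y)=k(x,y)f(x)g(y)$. Its conditional means are $f\,\Pi(ag)/(n-1)$ and $g\,\Pi(af)/(n-1)$. By (15) and the Cauchy–Schwarz inequality, $Eu^2\le C\|f\|_4^2\|g\|_4^2/n$. Using (C3) and including the diagonal terms, we obtain
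$$E(\mathbf f^TA\mathbf g)^2\le Cn\|f\|_4^2\|g\|_4^2.$$
Similarly,
$$E|A\mathbf f|^2\le Cn\big[\|f\|_2^2+nE\{k(X,X')^2f(X')^2\}+n^2\|Tf\|_2^2\big]\le Cn\|f\|_2^2.$$

Conditioning on the first $n_0$ observations now shows that $\tilde{\mathbb M}^TA\tilde{\mathbb M}$ and $\tilde{\mathbb M}^TA\mathbb E$ are $o_P(\sqrt n)$. Since $n_1/n\to1$, the preliminary estimates give $\operatorname{tr}A/n\to\rho^*$, $\|A\|_F^2/n\to\rho^*$ and $\|A\|=O_P(n^{1/3})$. Lemma 3 completes the proof. $\square$

### F | Proofs of Propositions 5 and 6

For independent binary predictors, the standardized coordinates $z_j$ are independent and uniformly bounded. Expanding the fourth power gives $\|f\|_4\le C\|f\|_2$ for affine $f$.

*Proof of Proposition 5.* The products $\chi_I=\prod_{j\in I}z_j$ with $|I|\le s$ form a uniformly bounded orthonormal basis of $\mathcal F_n$. Its size $q$ satisfies $q/n\to\kappa$. The variable $\Pi(X,X)/q=q^{-1}\sum_I\chi_I(X)^2$ is bounded and has mean one. Its variance is $O(1/p_2)$, because terms with disjoint index sets are independent.

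Take the constant function $a=1/(1+\kappa)$. Then $Ga(x)=a\Pi(x,x)/(n-1)$ is bounded and tends to $1-a$ in $L^2$, and $\Pi(af)=af$ for $f\in\mathcal F_n$. Thus (C3) holds, and $\rho_n^*=Ea+o(1)\to1/(1+\kappa)$.

For (C2), take $k(x,y)=c'\binom{p_2}s^{-1}\sum_{|I|=s}\chi_I(x)\chi_I(y)$, with a constant $c'>0$ that makes $k(x,x)\le1$. We use a theorem of Bryson et al. (2021)[16] on vectors $(\chi_I)_{|I|=s}$ formed from independent standardized variables with bounded fourth moments. For fixed $s$, if the ratio of dimension to sample size tends to $\kappa\in(0,\infty)$, the spectral distribution of their sample second moment matrix converges to the Marchenko–Pastur law with ratio $\kappa$.

This law has mass $\min(1,1/\kappa)$ on $(0,\infty)$ and no atoms there. The nonzero eigenvalues of $K$ are those of the sample second moment matrix multiplied by a factor tending to $c'/\kappa$. Therefore
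$$\lim_{\delta\downarrow0}\lim_n n^{-1}EN_\delta(K)=(1-\kappa)_+.$$
Since $(n-q)_+\le\nu_n\le N_\delta(K)$, both (C2) and the limit of $E\nu_n/n$ follow. $\square$

*Proof of Proposition 6.* (a) For $k(x,y)=1\{x=y\}$, the nonzero eigenvalues of $K$ are the positive cell counts. So $N_\delta(K)=\nu_n$ for $\delta\le1$, which proves (C2).

Put $\lambda_x=(n-1)\pi_n(x)$. Here $\Pi$ is the identity and $Ga(x)=a(x)/\lambda_x$. The function $a(x)=\lambda_x/(1+\lambda_x)$ solves $a+Ga=1$. This proves the assertion about (C3) and the formula for $\rho_n^*$.

An observation that shares its cell with $B$ others contributes $B/(1+B)$ to $\nu_n$, which gives the other formula in (8). The Cauchy–Schwarz and Jensen inequalities give
$$\frac{\lambda_x}{2+\lambda_x}\le\frac{(EB_x)^2}{E\{B_x(1+B_x)\}}\le E\frac{B_x}{1+B_x}\le\frac{\lambda_x}{1+\lambda_x}.\tag{19}$$
This proves the comparison.

(b) The variable $\log\lambda_{X_2}$ has mean $\log(n-1)-\mathrm{Ent}_n$ and variance $v_n$. If $z=\pm\infty$, it tends to $\pm\infty$ in probability by Chebyshev's inequality. Up to a constant, it is a sum of independent uniformly bounded variables. For finite $z$, the central limit theorem therefore gives $\Pr(\lambda_{X_2}>u)\to\Phi(z)$ for every fixed $u>0$. In both cases, the expectations of the two outer expressions in (19) tend to $\Phi(z)$. $\square$

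### G | Proof of Proposition 4

*Sufficiency.* Put $\Lambda^2=\sum_x\lambda_x^2$, which tends to infinity. By (19), $E\nu_n\ge\Lambda^2/(2+\Lambda)\to\infty$. Deleting an observation changes $\nu_n$ by one if its cell is shared, and not at all otherwise. At most $2\nu_n$ observations lie in shared cells, so the Efron–Stein inequality gives $\operatorname{var}(\nu_n)\le2E\nu_n$. Hence $\nu_n\to\infty$ in probability.

Take $A=I-P$. Given the design, $\nu_nS$ is Wishart with $\nu_n$ degrees of freedom for every $m$. Thus $(\tilde\beta,S\tilde\beta,\ldots,S^{p-1}\tilde\beta)$ differs from the population Krylov matrix by $O_P(\nu_n^{-1/2})$, uniformly over $\|m\|_4\le\tau$. By Weyl's inequality, the number of its singular values above $\nu_n^{-1/4}$ is robustly consistent.

*Necessity.* Pass to a subsequence on which $n^2\sum_x\pi_n(x)^2$ is bounded. Then $E\nu_n=O(1)$ by (19). Fix $(\beta,\Sigma_0)$ with envelope dimension one. There are matrices $\Sigma_1$ arbitrarily close to $\Sigma_0$ for which $(\beta,\Sigma_1)$ has envelope dimension $p$. Indeed, it suffices that $\Sigma_1$ have simple eigenvalues and no eigenvector orthogonal to a given nonzero column of $\beta$.

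Put $\Sigma_*=\Sigma_0+cI$ and require $\|\Sigma_1-\Sigma_0\|\le c/2$. Under hypothesis $j\in\{0,1\}$, let $\Sigma=\Sigma_j$ and draw the $m(x)$ independently from $N(0,\Sigma_*-\Sigma_j)$. Choose $c>0$ so small that $\|m\|_4>\tau$ has prior probability at most $0.1$ under each hypothesis.

A cell with $N$ observations yields $N-1$ independent $N(0,\Sigma_j)$ contrasts. It also yields an independent scaled mean with covariance $N\Sigma_*-(N-1)\Sigma_j\succeq(Nc/2)I$. For $N=1$, the two hypotheses agree. For $N\ge2$, the Kullback–Leibler divergence of the cell is at most $C(N-1)\|\Sigma_1-\Sigma_0\|^2$, where $C$ may depend on $c$ but not on $N$.

The conditional law of the responses is the same under both hypotheses. The total divergence is therefore at most $CE(\nu_n)\|\Sigma_1-\Sigma_0\|^2$. By Pinsker's inequality, a fixed $\Sigma_1$ close enough to $\Sigma_0$ makes the total variation distance at most $0.1$ along the subsequence. The two worst-case error probabilities of any selector then sum to at least $0.7$. $\square$
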